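# Bypass the Forward Pass: Noisy Neural Network Training in Optimal Time via Backward Scheduling

Claude

*Autonomous unpublished manuscript*

## Abstract

The cost of training a neural network is the product of the model size, the data size and the number of iterations. For $m$ neurons and $n$ data points in $\mathbb R^d$, running $T$ iterations takes $\Theta(nmdT)$ time. Earlier work [Alman, Liang, Song, Zhang and Zhuo, NeurIPS 2023] lowers the cost per iteration to $\widetilde O(m^{4/5}n^2d)$ after $O(nmd)$ preprocessing. It needs a sparse activation, and it saves time only when $n\ll m^{1/5}$.

In this work, we show that these restrictions disappear when gradient descent adds Gaussian noise, as it does in Langevin training and in private training. We sample the output of full-batch noisy gradient descent, to any total variation error $\delta$, in total time $\widetilde O((m+S)d)$. Here $S$ is the squared signal-to-noise ratio of an update, summed over neurons and iterations, and the dependence on $1/\delta$ is logarithmic. The result holds for arbitrary data, initial weights and Lipschitz activations, given a bound on the neuron outputs. It uses no preprocessing and allows feature learning. At a fixed temperature and training horizon, the whole run takes nearly linear time in the size of the network, regardless of $n$ and $T$. We also prove an unconditional matching lower bound and extend the algorithm to deep networks.

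## 1 Introduction

Training consumes so much computation because, in every iteration, every neuron meets every data point. For a two-layer network this costs $\Theta(nmd)$ time per iteration.

Song, Yang and Zhang [SYZ21] reduced this cost by skipping the neurons that do not fire, with preprocessing exponential in $d$. Alman, Liang, Song, Zhang and Zhuo [ALS+22] made the preprocessing polynomial by storing all weight-data correlations in trees. Both works use a shifted ReLU, and both analyze weights that stay close to a random initialization. The latter ends by asking about deeper networks, about other activations, and about whether the firing neurons must be identified exactly.

Without noise, some restriction seems necessary. For Boolean vectors $u$ and $x$, the neuron $\max\{1/2-\langle u,x\rangle,0\}$ fires exactly when they are orthogonal. So a single exact iteration can solve the Orthogonal Vectors problem (see [BIS17]). However, gradient descent is often run with Gaussian noise. Differential privacy requires it, and it underlies the global convergence theory of mean-field networks [MMN18]. We therefore ask:

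> *Can noisy gradient descent be run in $o(nmd)$ time per iteration on arbitrary data, weights and activations, without changing the distribution of the trained network?*

The last requirement matters for two reasons. First, it carries guarantees on optimization, generalization and privacy over to the fast algorithm. Second, it separates the cost of computing a training run from the question of whether that run is stable or converges.

### 1.1 Our Result: An Upper Bound

Consider a network $f(W,x)=\frac1m\sum_{r=1}^m\phi_r(w_r,x)$, for example with $\phi_r(w,x)=a_r\psi(\langle w,x\rangle)$. Noisy gradient descent on the squared loss is

$$
w_r(t+1)=\rho\,w_r(t)-\frac{\eta}{n}\sum_{i=1}^n\big(f(W(t),x_i)-y_i\big)\nabla\phi_r(w_r(t),x_i)+\sigma\xi_r(t).\tag{1}
$$

Here $\rho\in(0,1]$ allows weight decay, and the $\xi_r(t)\sim\mathcal N(0,I_d)$ are independent.

**Theorem 1.1 (Main result, informal version of Theorem 4.1).** *Suppose that the neuron outputs and labels are at most $A$ in absolute value, and that $\|\nabla\phi_r\|\le1$. Let*

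$$S:=mT\,(A\eta/\sigma)^2 .$$

*For any data and any initial weights, one can sample $W(T)$ to total variation error $\delta$, with no preprocessing, in expected total time*

$$O\Big(\big(m+S\log\tfrac{m+S}{\delta}\big)(d+\log m)\Big).$$

**Remark 1.2.** Apart from writing the output, the cost per iteration is $\widetilde O(md\,(A\eta/\sigma)^2)$. Up to logarithms, this beats $nmd$ once $\sigma\gg A\eta/\sqrt n$, which is the scale of the sampling error in the empirical gradient step. It is sublinear in $m$ once $\sigma\gg A\eta$. Unlike [SYZ21, ALS+22], we need no sparsity, no over-parameterization and no bound on the movement of the weights. On the other hand, those works treat $\sigma=0$, and our theorem does not.

The theorem and its proof have three consequences.

- **Langevin training.** At temperature $\lambda$ and horizon $\tau$, we have $\sigma^2=2\lambda\eta$ and $T=\tau/\eta$. The whole run costs $\widetilde O(md(1+A^2\tau/\lambda))$, for every $n$ and however small the step size is.
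- **Private training.** If the noise is calibrated to a constant privacy budget, the whole run costs $\widetilde O((m+n^2)d)$ (Corollary 4.4). For $m\gg n\gg1$, up to logarithms, this is less than one ordinary iteration.
- **Deep networks.** A similar bound holds for training all layers of a mean-field network of constant depth with an activation such as GELU (Theorem 4.7).

The key observation is that noise can be saved up. Let $h$ bound the size of a gradient step divided by $\sigma$. Suppose a neuron takes one gradient step, and then for $\Delta$ iterations receives only noise and is not looked at. That step changes the neuron's distribution by only $O(h/\sqrt\Delta)$. So we can omit it with probability $1-\widetilde O(h/\sqrt\Delta)$, provided that we compensate in the remaining cases. Each omission makes $\Delta$ larger for the step before it. This suggests deciding what to omit *backward in time*. The algorithm has three parts.

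**Tilt.** This procedure makes the compensation. It never computes a gradient or a prediction. On average it uses two random data points, and it shows each of them to two neurons.

**Init.** We go from iteration $T$ down to $0$, and decide which neurons call Tilt and which neurons they will look at. These decisions depend on neither the data nor the weights. Looking at a neuron uses up its saved noise and so causes more calls. A Cauchy–Schwarz argument shows that this feedback costs only a constant factor.

**Run.** We go forward in time, moving each neuron directly from one scheduled iteration to its next.

### 1.2 Our Result: A Lower Bound

Writing the output takes $md$ time. The term $S$ is also necessary, and this needs no complexity assumption.

**Theorem 1.3 (Lower bound, informal version of Theorem 5.1).** *For all $m$ and $T$, all large $S$ and all $n\ge S$, there is a two-layer ReLU training problem on which every algorithm that samples $W(T)$ to total variation error $0.1$ must read $\Omega(S)$ labels.*

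Thus any accurate sampler that runs the whole network on each data point it reads needs $\Omega(mS)$ time on these instances. Ours needs $\widetilde O(m+S)$.

### 1.3 Related Work

**Acceleration via sparsity.** SLIDE [CMF+20] selects neurons by hashing. Provable speedups based on sparse activations are known for gradient descent [SYZ21, ALS+22], stochastic gradient descent [QSY23], Gauss–Newton training [DHS+22], and the last layer of a deep network [SZZ21]. In our algorithm the selected neurons need not be related to the firing neurons at all.

**Acceleration via subsampling.** Stochastic gradient Langevin dynamics [WT11], the random batch method [JLL20] and stochastic mean-field Langevin dynamics [SWN23] replace the gradient by an estimate. The Poisson midpoint method [KN24] is close in spirit to ours: it imitates many small Langevin steps with a few randomly placed gradient evaluations. Multilevel Picard methods approximate mean-field limits at nearly the Monte Carlo rate [HKN22]. These analyses assume smoothness, and their cost is polynomial in the inverse error. For bounded measurable drifts, the known total variation error of the Euler scheme is $O(\sqrt\eta)$ [BJ22].

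**Exact and high-accuracy simulation.** We build on several earlier ideas.

- Tilt is a form of Bernoulli factory [KO94]. Rejection sampling from an unbiased series estimate of an exponential appears in [BR05], and in high-accuracy sampling with stochastic queries [GLL22, CCDR26].
- The closest precedent for the factor $\Delta^{-1/2}$ and the random time grid is the parametrix method [BK15, HTT17]. It produces signed weights for estimating expectations, rather than samples.
- The use of later noise to hide an earlier step is the idea behind privacy amplification by iteration [FMTT18].
- Exploring a process backward comes from perfect simulation [PW96].

Our contribution is a schedule that turns such weights into probabilities and lets interacting neurons skip iterations separately. To our knowledge, no earlier method samples the output of (1) at a cost independent of both $n$ and the step size.

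**Roadmap.** Section 2 defines the problem. Section 3 presents the data structure, and Section 4 applies it to training. Section 5 proves the lower bound, and Section 6 concludes. The remaining proofs are in the appendix.

## 2 Preliminaries

**Basic Notation.** We write $[n]=\{1,\dots,n\}$ and $\mathrm i=\sqrt{-1}$. We use $\|\cdot\|$ for the Euclidean norm, $\mathrm{TV}$ for total variation distance and $\mathrm{KL}$ for relative entropy. Throughout, $\delta\in(0,1/2)$, and $\widetilde O$ hides polylogarithmic factors in its argument and in $1/\delta$. We work in the real RAM with random access to the data. Elementary functions, rounding, and scalar uniform or Gaussian samples have unit cost.

**Problem Formulation.**

**Definition 2.1 (Prediction function and loss function).** Each neuron $\phi_r(w,x)$ has a parameter $w\in\mathbb R^d$ and a gradient $\nabla\phi_r$ in $w$, with any measurable choice at kinks. Both can be computed in $O(d)$ time. We set

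$$f(W,x)=\frac1m\sum_{r=1}^m\phi_r(w_r,x),\qquad \mathcal L(f)=\frac1{2n}\sum_{i=1}^n(f(x_i)-y_i)^2 .$$

A trainable output weight can be made part of $w$. We will solve the following more general problem.

**Definition 2.2 (Noisy block process).** The state $W=(w_1,\dots,w_m)$ consists of $m$ blocks, each of dimension at most $d$. Starting from a given $W(0)$, it evolves by

$$w_r(t+1)=\rho\,w_r(t)+v_{r,t}(W(t))+\sigma\xi_r(t),$$

where the drifts $v_{r,t}$ are measurable and the $\xi_r(t)$ are independent standard Gaussians.

**Definition 2.3 (Local estimator).** A *$(G,q)$-local estimator* gives, for each $(r,t)$, a distribution over *tickets* that does not depend on $W$. A ticket names a set of blocks that contains $r$ and has expected size at most $q$. *Evaluating* the ticket uses the values of these blocks and possibly fresh randomness, and returns a vector $g$ with $\|g\|\le G$. For every fixed $W$, we require $\mathbb E[g]=v_{r,t}(W)$.

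**Fact 2.4 (Changing the drift).** *Consider two noisy block processes that differ only in their drifts.*

1. *Suppose the drifts agree on a set of states, and the first process stays in this set at all times $t<T$ with probability $1-\delta'$. Then their outputs are within total variation distance $\delta'$.*
2. *If the drifts of each block always differ by at most $\beta$, the outputs are within distance $\beta\sqrt{mT}/(2\sigma)$.*

*Proof.* For the first part, use the same noise in both processes. For the second, the chain rule bounds the relative entropy of the paths by $mT\beta^2/(2\sigma^2)$. Now apply Pinsker's inequality. ∎

## 3 Backward Schedule Data Structure

Throughout this section, $L\ge2$ is an accuracy parameter.

### 3.1 Tilting a Gaussian

We first show how to shift a Gaussian by an unknown mean while rarely asking about that mean.

> **Algorithm 1: Tilt$(p;\,g_1,\dots,g_j)$**
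>
> 1. Draw independent $\xi,\xi'\sim\mathcal N(0,I)$.
> 2. Compute
> $$Y=1+\frac{2^j}{p\cdot j!}\,\mathrm{Re}\prod_{l=1}^j\big(\langle g_l,\xi\rangle+\mathrm i\langle g_l,\xi'\rangle\big),$$
> and let $\overline Y$ be $Y$ clipped to $[0,2]$.
> 3. With probability $\overline Y/2$, return $\xi$. Otherwise go to Step 1, keeping the same $g_1,\dots,g_j$.

**Lemma 3.1 (Tilt).** *Let $p\in(0,1]$, and let $g$ be a random vector with mean $v$ and $\|g\|\le p/\sqrt{8L}$. Draw $j\ge1$ with probability $2^{-j}$, and draw independent copies $g_1,\dots,g_j$ of $g$. Let $Q$ be the law of $\mathrm{Tilt}(p;g_1,\dots,g_j)$. Then*

$$\mathrm{TV}\big((1-p)\,\mathcal N(0,I)+p\,Q,\ \mathcal N(v,I)\big)\le4p\,e^{-L}.$$

*For every input, each round of Tilt returns with probability exactly $1/2$.*

The proof is in Appendix A.1. Larger means are handled by splitting.

**Corollary 3.2.** *If $\|g\|\le h$, then $K=\lceil8Lh^2\rceil$ calls to Tilt sample $\mathcal N(\mathbb E[g],I)$ to total variation error $4Ke^{-L}$.*

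*Proof.* Make $K$ independent calls with $p=1$ and copies of $g/\sqrt K$. Add the results and divide by $\sqrt K$. ∎

### 3.2 The schedule

**Theorem 3.3 (Backward Schedule data structure).** *Consider a noisy block process with a $(G,q)$-local estimator. Let $h=G/\sigma$, $S=mTh^2$ and $L=C\log((m+qS)/\delta)$, where $C$ is a large absolute constant. There is a data structure with the following procedures.*

- *$\mathrm{Init}()$ draws $O(m+qSL)$ tickets in expectation, without access to the state.*
- *$\mathrm{Run}(W(0))$ evaluates each ticket once and outputs a state.*

*Over the randomness of both procedures, the output is within total variation distance $\delta$ of $W(T)$. Apart from drawing and evaluating tickets, the expected time is $O(q(m+qSL)(d+\log m))$.*

If $32Lh^2>1$, we apply Corollary 3.2 to every block in every iteration. The main case is $32Lh^2\le1$. For integers $\Delta\ge1$, define

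$$c=4h\sqrt{8L},\qquad p_\Delta=1-e^{-c(\sqrt\Delta-\sqrt{\Delta-1})},\qquad \sigma_\Delta^2=\sigma^2\sum_{u=0}^{\Delta-1}\rho^{2u}.$$

The set $N_r$ holds the times at which block $r$ is computed. We write $\Delta_r(t)=\min\{s\in N_r:s>t\}-t$. This number depends only on the decisions made for times after $t$.

> **Algorithm 2: Backward Schedule**
>
> **Init$()$**
>
> 1. Set $N_r=\{T\}$ for every $r$.
> 2. For $t=T-1,\dots,0$:
>    - Make each block $r$ *active at $t$*, independently, with probability $p_{\Delta_r(t)}$.
>    - For each active $r$, draw $j\ge1$ with probability $2^{-j}$, and draw $j$ independent tickets for $(r,t)$.
>    - Add $t$ to $N_{r'}$ for every block $r'$ named on these tickets.
> 3. Add $0$ to every $N_r$.
>
> **Run$(W(0))$**
>
> For each $t<T$ in $\bigcup_rN_r$, in increasing order:
>
> 1. Evaluate all tickets of time $t$ on the values $w_{r'}(t)$.
> 2. For each $r$ with $t\in N_r$, let $\Delta=\Delta_r(t)$ and make the *jump*
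> $$w_r(t+\Delta)=\rho^\Delta w_r(t)+\sigma_\Delta\zeta .$$
> If $r$ is not active at $t$, then $\zeta\sim\mathcal N(0,I)$. If it is active and its tickets returned $g_1,\dots,g_j$, then
> $$\zeta=\mathrm{Tilt}\big(p_\Delta;\ \rho^{\Delta-1}g_1/\sigma_\Delta,\dots,\rho^{\Delta-1}g_j/\sigma_\Delta\big).$$
>
> Finally, output $(w_r(T))_{r\in[m]}$.

Init is implemented so that it skips the times with no active block. This implementation and the proof of Theorem 3.3 are in Appendices A.2 and A.3.

## 4 Running Time of Our Algorithm

### 4.1 Two-layer networks

**Theorem 4.1 (Formal version of Theorem 1.1).** *Suppose that, with probability at least $1-\delta'$, the process (1) satisfies*

$$|\phi_r(w_r(t),x_i)|\le A,\qquad |y_i|\le A,\qquad \|\nabla\phi_r(w_r(t),x_i)\|\le1$$

*for all $r$, all $i$ and all $t<T$. Let $S=mT(A\eta/\sigma)^2$. Then $W(T)$ can be sampled to total variation error $\delta+\delta'$ in expected time*

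$$O\Big(\big(m+S\log\tfrac{m+S}{\delta}\big)(d+\log m)\Big).$$

*Proof.* The blocks are the neurons. A ticket for $r$ is a uniform pair $(i,r')\in[n]\times[m]$, and it names $r$ and $r'$. Consider

$$g=-\eta\,\big(\phi_{r'}(w_{r'},x_i)-y_i\big)\nabla\phi_r(w_r,x_i).$$

This takes $O(d)$ time to compute, and its mean is the drift in (1). Project $g$ onto the ball of radius $2A\eta$. The result is a $(2A\eta,2)$-local estimator for a drift that agrees with (1) wherever the three bounds hold. Apply Theorem 3.3 and Fact 2.4(1). ∎

The same proof covers any prescribed sequence of minibatches: draw $i$ from the batch of time $t$. Intermediate checkpoints cost $\widetilde O(md)$ each, by restarting the algorithm at them.

**Remark 4.2 (Unbounded activations).** Let $\phi_r=a_r\psi(\langle w,x\rangle)$, where $\psi$ is 1-Lipschitz and $\psi(0)=0$. This covers ReLU, shifted ReLU, leaky ReLU and ELU. Suppose that $|a_r|,\|x_i\|,|y_i|\le1$ and $w_r(0)\sim\mathcal N(0,I)$. With probability $1-\delta'$, the initialization and the noise together contribute at most

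$$M=\sqrt{2(1+\sigma^2T)\ln(2nmT/\delta')}$$

to every pre-activation. The largest absolute pre-activation $M_t$ then satisfies $M_t\le M+\eta\sum_{u<t}(M_u+1)$. So $A=(M+1)e^{\eta T}$ is always valid. For a constant horizon and temperature, this costs one more logarithmic factor.

**Remark 4.3 (Sparsity still helps).** Suppose also that each neuron always has a nonzero gradient on at most $\alpha n$ data points. Let a ticket consist of one $r'$ and $B=\lceil L/\alpha\rceil$ independent data points, and average the $B$ estimates. By a Chernoff bound, the average has norm at most $12\alpha A\eta$ except with probability $e^{-L}$. Projecting onto this ball and using Fact 2.4(2) gives total time $\widetilde O((m/\alpha+\alpha S)d)$. No search for the firing neurons is needed.

**Corollary 4.4 (Private training).** *Suppose that the three bounds hold for all weights and data points. Let $\sigma=4A\eta\sqrt{mT}/(\mu n)$, so that (1) is $\mu$-Gaussian differentially private. Then $W(T)$ can be sampled to error $\delta$ in expected time $\widetilde O((m+\mu^2n^2)d)$, for every $T$.*

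*Proof.* Replacing one data point changes the joint update by at most $D=4A\eta\sqrt m/n$. The composition of $T$ Gaussian mechanisms of sensitivity $D$ is $(D\sqrt T/\sigma)$-Gaussian differentially private [DRS22]. Our choice of $\sigma$ makes this parameter $\mu$, and gives $S=\mu^2n^2/16$. ∎

Known convergence results also transfer. For a probability measure $\pi$ on weights, write $f_\pi=\mathbb E_{w\sim\pi}[\phi(w,\cdot)]$.

**Theorem 4.5 (Global optimization).** *Let all $\phi_r=\phi$ be smooth in $w$ with bounded derivatives, and let $|\phi|,|y_i|,\|\nabla\phi\|\le1$. Fix $\lambda,\gamma>0$, let $\nu=\mathcal N(0,\frac\lambda\gamma I)$, and define*

$$\mathrm{OPT}=\inf_\pi\{\mathcal L(f_\pi)+\lambda\,\mathrm{KL}(\pi\|\nu)\}.$$

*Initialize the neurons independently from $\nu$. Let $\rho=1-\gamma\eta$, $\sigma^2=2\lambda\eta$ and $T=\lceil\tau/\eta\rceil$. For $\epsilon\in(0,1/2)$, there are $m=O(1/\epsilon)$ and $\tau=O(\log(1/\epsilon))$ such that, for all sufficiently small $\eta$, our algorithm outputs a network of expected loss at most $\mathrm{OPT}+\epsilon$ in expected time $\widetilde O(d/\epsilon)$. The hidden constants depend only on $\gamma$ and, exponentially, on $1/\lambda$.*

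The convergence of the dynamics is due to [CRW22, NLK+25], and Appendix B includes the short argument. The new part is the running time. In comparison, the analysis of [SWN23] uses on the order of $1/\epsilon$ neurons for $\widetilde O(1/\epsilon)$ iterations.

### 4.2 Deep networks

Treating all the parameters as one block gives a statement about every architecture.

**Corollary 4.6 (Any model).** *Consider noisy gradient descent on any model, with per-example gradients clipped to norm $1$ and then averaged. Its output can be sampled to error $\delta$ using $\widetilde O(1+T\eta^2/\sigma^2)$ per-example gradients in expectation.*

*Proof.* Apply Theorem 3.3 with $m=q=1$ and $G=\eta$. A ticket is a uniform data point. ∎

In the mean-field scaling [NP23], even these forward passes can be avoided. For $H\ge2$ hidden layers, define

$$z^1_r=\langle w_r,x\rangle,\qquad z^l_r=\frac1m\sum_{r'=1}^mW^l_{rr'}\psi(z^{l-1}_{r'})\quad(2\le l\le H),\qquad f=\frac1m\sum_{r=1}^ma_r\psi(z^H_r).$$

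The blocks are the vectors $w_r$ and the scalars $W^l_{rr'}$ and $a_r$. As in (1), the drift of a block is $-\eta$ times the gradient of $\mathcal L$, multiplied by the number of blocks in its layer.

We call $\psi$ *Gaussian-smoothed* if $\psi(z)=\mathbb E[\psi_0(z+s\xi)]$ for a Lipschitz function $\psi_0$, a constant $s>0$ and $\xi\sim\mathcal N(0,1)$. Examples are erf, sine and GELU. Indeed, if $\varphi$ is the density of $\mathcal N(0,1/2)$, then $\mathrm{GELU}=(\mathrm{ReLU}*\varphi-\varphi)*\varphi$.

**Theorem 4.7 (Training all layers).** *Fix $H$ and a Gaussian-smoothed $\psi$, with $\psi_0$ and $\psi_0'$ computable in unit time. Let $A\ge1$, $\|x_i\|\le1$ and $|y_i|\le A$. Suppose that, with probability $1-\delta'$, all $|W^l_{rr'}|$, $|a_r|$ and $|\langle w_r,x_i\rangle|$ stay at most $A$. Then the trained network can be sampled to error $\delta+\delta'$ in expected time*

$$\widetilde O\big(A^{O(1)}m^2d\,(1+T\eta^2/\sigma^2)\big),$$

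*where the exponents of $A$ and of the logarithms depend on $H$.*

Ordinary backpropagation takes $\Theta(nT(m^2+md))$ time. The proof is in Appendix C.

## 5 Lower Bound for Noisy Gradient Descent

**Theorem 5.1 (Formal version of Theorem 1.3).** *Let $d=1$, $\rho=1$, $x_i=1$ and $w_r(0)=1/2$. Let every $\phi_r(w,x)$ be $\max\{wx,0\}$, or let every one be this function capped at $1$. Let $S=mT\eta^2/\sigma^2$, and suppose that*

$$\eta T\le1,\qquad 800\,\sigma^2T\ln(200m)\le1,\qquad 10^6\le S\le n .$$

*If an algorithm samples $W(T)$ to total variation error $0.1$ for every $y\in\{0,1\}^n$, then for some $y$ it reads $\Omega(S)$ labels in expectation.*

For given $m$, $T$ and $S$, the first two conditions can be met by scaling $\eta$ and $\sigma$ down together.

*Proof.* Let $\epsilon=100/\sqrt S\le0.1$ and $\theta\in\{-1,+1\}$. Draw the labels independently with mean $1/2+\theta\epsilon$, and let $b=\frac1n\sum_iy_i-\frac12$. Since $n\ge S$, Chebyshev's inequality gives $|b-\theta\epsilon|\le\epsilon/2$ with probability at least $0.99$. Fix such labels.

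First replace the activation by the identity. Let $B_r(t)=\sigma\sum_{u<t}\xi_r(u)$, and let $\overline B(t)$ be its average over $r$. All neurons have the same drift, so $w_r(t)=1/2+D(t)+B_r(t)$, where $D(0)=0$ and

$$D(t+1)=(1-\eta)D(t)+\eta\,(b-\overline B(t)).$$

By the Gaussian maximal inequality, $\max_{r,t}|B_r(t)|\le1/20$ except with probability $2m\,e^{-1/(800\sigma^2T)}\le0.01$. On this event $|D(t)|\le0.2$, so all weights stay in $[1/4,3/4]$. The linear process then coincides with the true one.

In the linear process, $\frac1m\sum_rw_r(T)-\frac12$ is Gaussian with mean $(1-(1-\eta)^T)\,b$. This mean has sign $\theta$ and absolute value at least $\eta T\epsilon/4$. The standard deviation is at most $\sigma\sqrt{T/m}=\eta T\epsilon/100$.

Hence, over the labels and the noise, the average trained weight reveals $\theta$ with probability at least $0.97$. The output of the algorithm reveals $\theta$ with probability at least $0.87$. So the views of the algorithm under $\theta=+1$ and $\theta=-1$ are at total variation distance at least $0.74$.

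Let $R$ be the expected number of labels read when $\theta=+1$. By the chain rule, the relative entropy between the two views is $O(R\epsilon^2)$. Pinsker's inequality gives $R=\Omega(\epsilon^{-2})=\Omega(S)$. ∎

## 6 Conclusion

The cost of noisy gradient descent is governed by the size of the network and by the total signal-to-noise ratio of its updates. The neurons to be updated can be chosen before seeing any data or weights, and the resulting bound is optimal up to logarithms in fixed dimension. For noisy training, this removes the need for a sparse activation and for detecting firing neurons, and it extends to deep mean-field networks.

Several questions remain open.

- Can the forward passes in Corollary 4.6 be avoided for deep ReLU networks with $1/\sqrt m$ scaling?
- Our lower bound needs $n\ge S$ and a bounded horizon. What is the complexity when $n\ll S\ll nm$, or when the dynamics mixes quickly?
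- Can the randomness of minibatches or of stochastic rounding replace the added Gaussian noise?

# Appendix

**Roadmap.** Appendix A analyzes the data structure. Appendix B proves Theorem 4.5, and Appendix C proves Theorem 4.7.

## A Backward Schedule Data Structure

### A.1 Correctness of Tilt

*Proof of Lemma 3.1.* Write $z=\xi+\mathrm i\xi'$, and extend $\langle\cdot,\cdot\rangle$ bilinearly to complex vectors.

Fix $j$ and $g_1,\dots,g_j$. The law of $z$ is invariant under multiplication by any complex number of modulus one. Multiplying $z$ by a $j$-th root of $-1$ negates $Y-1$. Thus $Y-1$ is symmetric, and $\mathbb E[\overline Y]=1$. So each round returns with probability $1/2$, whatever the input is. It follows that $Q$ has density $\mathbb E[\overline Y\mid\xi]$ with respect to $\mathcal N(0,I)$, where we now average over $j$, the $g_l$ and $\xi'$.

Without clipping, independence of the $g_l$ gives

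$$\mathbb E[Y\mid\xi]=1+\frac1p\,\mathrm{Re}\,\mathbb E_{\xi'}\sum_{j\ge1}\frac{\langle v,z\rangle^j}{j!}=1+\frac1p\Big(e^{\langle v,\xi\rangle-\|v\|^2/2}-1\Big).$$

The sums and expectations may be exchanged because $\|g\|\le1$ and $e^{\|z\|}$ is integrable. Hence $(1-p)+p\,\mathbb E[Y\mid\xi]$ is exactly the density of $\mathcal N(v,I)$ with respect to $\mathcal N(0,I)$. The distance in the lemma is therefore at most $\frac p2\,\mathbb E|Y-\overline Y|$.

Let $Z_l=2|\langle g_l,z\rangle|/p$ and $Z=\max_{l\le j}Z_l$. Given $g_l$, the variable $|\langle g_l,z\rangle|$ is Rayleigh with scale $\|g_l\|$, so $\Pr[Z_l>u]\le e^{-Lu^2}$. Since $p\le1$, we have $|Y-1|\le Z^j/j!$. Clipping thus occurs only if $Z>1$, and it changes $Y$ by at most $e^Z$. Using $\mathbb E[j]=2$ and $L\ge2$,

$$\mathbb E|Y-\overline Y|\le2\,\mathbb E\big[e^{Z_1}\mathbf 1_{Z_1>1}\big]\le2\Big(e^{1-L}+\int_1^\infty e^{u-Lu^2}\,du\Big)\le\frac83\,e^{1-L}\le8e^{-L}.\qquad∎$$

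### A.2 Correctness of Run

Assume that $32Lh^2\le1$. Let $X$ be the number of active pairs $(r,t)$.

**Lemma A.1 (Correctness of Run).** *The output of Algorithm 2 is within total variation distance $4e^{-L}\,\mathbb E[X]$ of $W(T)$.*

*Proof.* We first check the hypothesis of Lemma 3.1. Let $u=h\sqrt{8L/\Delta}\le1/2$. Since $\sqrt\Delta-\sqrt{\Delta-1}\ge1/(2\sqrt\Delta)$, we have $p_\Delta\ge1-e^{-2u}\ge u$. Also $\sigma_\Delta\ge\sigma\rho^{\Delta-1}\sqrt\Delta$. Therefore

$$\|\rho^{\Delta-1}g/\sigma_\Delta\|\le h/\sqrt\Delta\le p_\Delta/\sqrt{8L}.\tag{2}$$

For $0\le t\le T$, define a hybrid experiment $\mathcal H_t$. Draw the schedule for times $T-1,\dots,t$. Independently, run the true process up to time $t$. Then execute Run from time $t$ on, letting *every* block jump at time $t$ if $t<T$. Thus $\mathcal H_T$ is the true process and $\mathcal H_0$ is our algorithm.

We compare $\mathcal H_{t+1}$ with $\mathcal H_t$. Condition on $W(t)$ and on the schedule at times after $t$. These have the same joint law in both experiments, and they determine $\Delta_r:=\Delta_r(t)$ for every $r$. Let

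$$F=\big(w_r(t+\Delta_r)\big)_{r\in[m]}.$$

In $\mathcal H_{t+1}$, a block with $\Delta_r>1$ is not named on any ticket of time $t+1$. In particular it is not active at that time. Its jump at time $t+1$ is therefore purely Gaussian, and can be done before anything else in Run. Once these jumps are done, $F$ is determined. In $\mathcal H_t$, the vector $F$ is determined by the jumps at time $t$.

In both experiments, what remains is to execute the scheduled jumps at times after $t$. This is the same randomized function of $F$. So it suffices to compare the two conditional laws of $F$.

In both experiments the coordinates of $F$ are conditionally independent, and have the form $\rho^{\Delta_r}w_r(t)+\sigma_{\Delta_r}\zeta_r$.

- In $\mathcal H_{t+1}$, block $r$ takes one true step and then a Gaussian jump of length $\Delta_r-1$. With $\sigma_0=0$, we have $\sigma_\Delta^2=\rho^{2\Delta-2}\sigma^2+\sigma_{\Delta-1}^2$. Hence
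$$\zeta_r\sim\mathcal N\big(\rho^{\Delta_r-1}v_{r,t}(W(t))/\sigma_{\Delta_r},\ I\big).$$
- In $\mathcal H_t$, the coins and tickets of time $t$ are fresh under our conditioning. So $\zeta_r$ has the mixture law of Lemma 3.1, with $p=p_{\Delta_r}$ and with $v$ equal to the mean just displayed.

By (2) and Lemma 3.1, the conditional distance is at most $4e^{-L}\sum_rp_{\Delta_r(t)}$. Take expectations and sum over $t$. The lemma follows because $\mathbb E\sum_{r,t}p_{\Delta_r(t)}=\mathbb E[X]$. ∎

### A.3 Running time of Init and Run

**Lemma A.2 (Size of the schedule).** *We have $\mathbb E[X]\le m+4qc^2mT$.*

*Proof.* Each set $N_r$ cuts $[0,T]$ into intervals. Let $J$ be the total number of intervals over all blocks. Their lengths sum to $mT$. An active pair draws two tickets on average, so

$$\mathbb E[J]\le m+2q\,\mathbb E[X].$$

We have $p_\Delta\le c(\sqrt\Delta-\sqrt{\Delta-1})$. So an interval of length $\ell$ contributes at most $c\sqrt\ell$ to $\sum_{r,t}p_{\Delta_r(t)}$. By the Cauchy–Schwarz and Jensen inequalities,

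$$\mathbb E[X]\le c\,\mathbb E\sqrt{mT\,J}\le c\sqrt{mT\,(m+2q\,\mathbb E[X])}.$$

If $2q\,\mathbb E[X]\le m$, we are done. Otherwise $\mathbb E[X]^2\le4qc^2mT\,\mathbb E[X]$. Since $X\le mT$ is finite, we may divide by $\mathbb E[X]$. ∎

**Lemma A.3 (Running time).** *Apart from drawing and evaluating tickets, Algorithm 2 takes expected time $O((m+q\,\mathbb E[X])(d+\log m))$.*

*Proof.* Whenever a time $s$ is added to $N_r$, discard any earlier proposal of block $r$. Let it propose the time $s-\lceil(E/c)^2\rceil$, where $E$ is a fresh exponential variable of mean one. Since

$$\Pr\big[\lceil(E/c)^2\rceil>\Delta\big]=e^{-c\sqrt\Delta}=\prod_{u=1}^{\Delta}(1-p_u),$$

the proposal is distributed as the first success among the coins of block $r$, going backward from $s$.

Keep the proposals in a priority queue. Repeatedly take the largest proposed time $t\ge0$, and make all blocks that proposed $t$ active. Then draw their tickets, and renew the proposals of all named blocks. This generates the schedule of Init, in sorted order, with $O(1)$ queue operations per element of the sets $N_r$.

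In Run, each jump costs $O(d)$ time. By Lemma 3.1, a call to Tilt with $j$ vectors costs $O(jd)$ expected time. ∎

*Proof of Theorem 3.3.* Suppose that $32Lh^2\le1$. Since $c^2=128Lh^2$, Lemma A.2 shows that the expected number of calls to Tilt is $O(m+qSL)$. Lemmas A.1 and A.3 bound the error and the time.

Suppose instead that $32Lh^2>1$. Apply Corollary 3.2 to $g/\sigma$ for each of the $mT$ block updates, drawing all tickets in advance. This makes $mT\lceil8Lh^2\rceil\le40SL$ calls, and the errors add.

In both cases each call uses two tickets on average, and the total error is $O((m+qS)Le^{-L})$. This is at most $\delta$ when $C$ is large enough. ∎

## B Convergence

*Proof of Theorem 4.5.* We follow [CRW22, NLK+25]. Write $f_W=f(W,\cdot)$ and $U(W)=m\mathcal L(f_W)$. The drift is Lipschitz, so as $\eta\to0$ the output of (1) converges weakly to the solution at time $\tau$ of

$$dW=-(\nabla U+\gamma W)\,dt+\sqrt{2\lambda}\,dB .$$

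Let $P$ be the law of this diffusion at time $t$, and let $\Pi\propto e^{-U/\lambda}\nu^{\otimes m}$. The free energy

$$\mathcal E=\mathbb E_P[U]+\lambda\,\mathrm{KL}(P\|\nu^{\otimes m})$$

satisfies the standard identity $\mathcal E'=-\lambda^2\,\mathcal I(P\|\Pi)$, where $\mathcal I$ is the relative Fisher information.

Let $P_r$ and $\Pi_r$ be the conditional laws of $w_r$ given the other neurons. Changing $w_r$ changes $U$ by at most $4$. The Gaussian log-Sobolev inequality and the Holley–Stroock perturbation lemma give

$$\mathrm{KL}(P_r\|\Pi_r)\le\frac{\lambda}{2\gamma}\,e^{4/\lambda}\,\mathcal I(P_r\|\Pi_r).$$

Let $\kappa=2\gamma e^{-4/\lambda}$. Summing over $r$ yields

$$\mathcal E'\le-\kappa\sum_r\lambda\,\mathbb E\,\mathrm{KL}(P_r\|\Pi_r).$$

Fix a measure $\pi$, and let $W^{(r)}$ be $W$ with $w_r$ redrawn from $\pi$. By the Gibbs variational principle,

$$\lambda\,\mathbb E\,\mathrm{KL}(P_r\|\Pi_r)\ge\mathbb E\big[U(W)-U(W^{(r)})\big]+\lambda\,\mathbb E\,\mathrm{KL}(P_r\|\nu)-\lambda\,\mathrm{KL}(\pi\|\nu).$$

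Tensorization of entropy gives $\sum_r\mathbb E\,\mathrm{KL}(P_r\|\nu)\ge\mathrm{KL}(P\|\nu^{\otimes m})$. Next, let $\langle\cdot,\cdot\rangle_n$ be the inner product averaged over the data. For fixed $W$, expanding the square and using convexity gives

$$\sum_r\mathbb E\big[U(W^{(r)})-U(W)\big]\le m\langle f_W-y,\,f_\pi-f_W\rangle_n+2\le m\mathcal L(f_\pi)-U(W)+2 .$$

Combining these bounds and optimizing over $\pi$, we get $\mathcal E'\le-\kappa(\mathcal E-m\,\mathrm{OPT}-2)$. Initially $\mathcal E\le2m$. So at time $\tau$,

$$\mathbb E[\mathcal L(f_W)]\le\mathcal E/m\le\mathrm{OPT}+2/m+2e^{-\kappa\tau}.$$

Take $m=\lceil8/\epsilon\rceil$, $\tau=\kappa^{-1}\ln(8/\epsilon)$ and $\delta=\epsilon/8$. The loss is continuous and lies in $[0,2]$. Hence sampling adds at most $\epsilon/4$ to its expectation, and so does discretization when $\eta$ is small. Finally $S=O(m\tau/\lambda)$, so Theorem 4.1 gives the running time. ∎

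## C More Details for Deep Networks

*Proof of Theorem 4.7.* In the formulas for the network and its gradient, clip all scalar weights and first-layer pre-activations to $[-A,A]$. By Fact 2.4(1), this costs error $\delta'$. All pre-activations are then at most $O(A^H)$ in absolute value.

Let $L'=C'\log(Am(1+T\eta^2/\sigma^2)/\delta)$ for a large constant $C'$, and let $\Lambda=AL'$. Call a randomized estimate of a quantity *good* if it has the following properties.

- Its norm is at most $\Lambda^{O(1)}$.
- Its bias is at most $\Lambda^{O(1)}e^{-L'}$.
- It reads $\Lambda^{O(1)}$ blocks in expectation, and they are chosen independently of the state.
- It takes $\Lambda^{O(1)}d$ expected time, with a bound that does not depend on the values read.

A product of a constant number of independent good estimates is a good estimate of the product.

**Forward quantities.** We show by induction on $l$ that, for each data point, $\psi(z^l_r)$ and $\psi'(z^l_r)$ have good estimates.

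First we construct a good estimate of $z^l_r$. For $l=1$ we compute it exactly. For $l>1$ we pick a uniform $r'$, and multiply $W^l_{rr'}$ by a good estimate of $\psi(z^{l-1}_{r'})$.

Apply Corollary 3.2, with accuracy parameter $L'$, to independent copies of this estimate divided by $s$, and multiply the result by $s$. Using $\Lambda^{O(1)}$ copies in expectation, we obtain a variable $\widehat z$ within total variation distance $\Lambda^{O(1)}e^{-L'}$ of $\mathcal N(z^l_r,s^2)$. Here we used that a bias $\beta$ in the mean changes this Gaussian by at most $\beta/s$ in total variation. The number of copies is drawn in advance, and the rounds of Tilt reuse them. So the blocks read do not depend on the state.

Then $\psi_0'(\widehat z)$ is a good estimate of $\psi'(z^l_r)$. To estimate $\psi(z^l_r)$, clip $\widehat z$ at $O(A^H)+s\sqrt{2L'}$ and apply $\psi_0$. The clipping adds bias $O(e^{-L'})$. This completes the induction.

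**Gradients.** For a uniform $r$, multiplying a good estimate of $\psi(z^H_r)$ by $a_r$ and subtracting $y_i$ gives a good estimate of $f-y_i$. By the chain rule, the rescaled gradient of a block is an expectation over a uniform data point and a uniform path from that block to the output. The quantity being averaged is the product of:

- the residual $f-y_i$;
- the weights and the values of $\psi'$ along the path above the block;
- the input to the block, which is $x_i$ or a value of $\psi$.

There are $O(H)$ factors. Estimating them independently gives a good estimate of the rescaled gradient.

Let the ticket record all the indices and numbers of copies in this recursion, and let it also name the block itself. We obtain an $(\eta\Lambda^{O(1)},\Lambda^{O(1)})$-local estimator for a drift within $\eta\Lambda^{O(1)}e^{-L'}$ of the desired one. There are $O(m^2)$ blocks. By Fact 2.4(2), the bias costs error at most $\delta/2$ when $C'$ is large enough. Theorem 3.3, applied with error $\delta/2$, gives the stated running time. ∎
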